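# StacKAT Equivalence: Two Sets and a Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Jacobs et al. that equivalence of StacKAT programs over a finite value domain is decidable. A run either reaches the empty stack or never touches the bottom letter. This observation yields a deterministic automaton that reads an input stack and an output stack from the top and decides whether a program relates them, storing only two sets of control states and one bit. The proof gives the original upper bounds, EXPSPACE in general and PSPACE for a bounded number of fields, and it produces counterexamples. We also recover the original characterization of equivalence by canonical trace languages.

## 1 Introduction

StacKAT, introduced by Jacobs, Foster, Kappé, Kozen, Saada, Silva, and Wagemaker [9], is a language for describing how networks transform packets. Its programs are regular expressions whose letters act on header fields and on a stack:

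$$e ::= 0 \mid 1 \mid e_1+e_2 \mid e_1\cdot e_2 \mid e^* \mid f=v \mid f\leftarrow v \mid \mathsf{push}(v) \mid \mathsf{pop}(v).$$

Two programs are equivalent when they relate the same input and output packets. Equivalent programs can perform quite different actions. For instance,

$$\mathsf{push}(a)^*\cdot\mathsf{pop}(a)^* \;\equiv\; \mathsf{pop}(a)^*\cdot\mathsf{push}(a)^*,$$

since each replaces any block of $a$'s on top of the stack by any other.

The main theorem of [9] decides equivalence by making the language of action sequences canonical. The proof cancels pushes against pops, discards invalid sequences, and closes under insertion of pop-push pairs. The last step destroys regularity, which is restored by a "zipped" automaton that follows a path in both directions from its middle. The resulting nondeterministic automata are then compared. The classical route through pushdown systems has similar stages (Section 6).

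We work with the input-output relation directly. Suppose we know whether a program can turn stack $x$ into stack $y$, and we put a letter $a$ *underneath* $x$ and a letter $b$ *underneath* $y$. A run between the new stacks that never empties the stack exists exactly when $a=b$ and the old answer was yes. A run that does empty the stack exists exactly when two sets of control states meet: those the program can be in after consuming the input, and those from which it can produce the output. Both sets can be updated letter by letter. So two sets and the old answer are all that must be remembered.

**Contributions.** Throughout, the value domain is finite, as in [9].

- We prove decidability from one recurrence and one finite iteration, with no normal forms, closure operations on languages, or comparison of nondeterministic automata (Section 3).
- We obtain the theorem for the full language with the original space bounds, and recover its formulation by canonical traces (Section 4).
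- We show that inequivalent programs with $n$ control states, counting headers as part of the control, differ on stacks of height less than $16^{n+1}$ (Section 5).

The only outside results used are the translation of regular expressions to automata and Savitch's theorem. The hardness results and the axiomatization in [9] are separate theorems, which we neither use nor reprove. Two routine translations are proved in the appendix.

## 2 A Tour of Programs and Machines

Let $V$ be a finite nonempty set of values, either fixed or listed in the input. Let $F$ be the set of fields occurring in the programs under comparison; other fields are neither read nor written, so they do not affect equivalence. A *packet* $\langle h,s\rangle$ consists of a header $h\in H=V^F$ and a stack $s\in V^*$, written with its top on the left. A program $e$ denotes a relation $[\![e]\!]$ on packets:

| Program | Relation |
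|---|---|
| $0$ and $1$ | empty and identity |
| $e_1+e_2$ and $e_1\cdot e_2$ | union and left-to-right composition |
| $e^*$ | reflexive transitive closure |
| $f=v$ | $\langle h,s\rangle\mapsto\langle h,s\rangle$, provided $h(f)=v$ |
| $f\leftarrow v$ | $\langle h,s\rangle\mapsto\langle h[f\mapsto v],s\rangle$ |
| $\mathsf{push}(v)$ | $\langle h,s\rangle\mapsto\langle h,vs\rangle$ |
| $\mathsf{pop}(v)$ | $\langle h,vs\rangle\mapsto\langle h,s\rangle$ |

We write $e_1\equiv e_2$ when $[\![e_1]\!]=[\![e_2]\!]$.

**Machines.** Apart from its stack, a running program has finitely many states. We therefore study *machines*. A machine $M$ has a finite set $Q$ of states, a start state $i$, an end state $o$, and relations $E$, $U_a$, $D_a$ on $Q$ for $a\in V$. Its steps are

$$\begin{aligned}
(p,s)&\to(q,s) &&\text{for }(p,q)\in E,\\
(p,s)&\to(q,as) &&\text{for }(p,q)\in U_a,\\
(p,as)&\to(q,s) &&\text{for }(p,q)\in D_a.
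\end{aligned}$$

A *run* is a sequence of zero or more consecutive steps. The machine computes the relation

$$R(M)=\{(s,t)\mid (i,s)\to^*(o,t)\}.$$

We use one fact about runs.

> **(★)** Appending a fixed letter to the bottom of every stack in a run gives a run with no empty stack. Every run with no empty stack arises in this way.

Indeed, steps act on the top of the stack, so they remain steps when a letter is appended at the bottom. Conversely, a step between two nonempty stacks preserves the bottom letter and remains a step when that letter is erased.

## 3 Decidability of Equivalence

Fix a machine $M$ with $n$ states, and write $R=R(M)$. Relations on $Q$ compose from left to right. For a set $Z\subseteq Q$ and a relation $S$, we write $ZS$ for the image of $Z$ and $SZ$ for its preimage.

### 3.1 Removing the Bottom Letter

The following objects describe runs that end or begin with the empty stack $\varepsilon$:

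$$\begin{aligned}
X(s)&=\{q\mid (i,s)\to^*(q,\varepsilon)\},\\
Y(t)&=\{q\mid (q,\varepsilon)\to^*(o,t)\},\\
B&=\{(p,q)\mid (p,\varepsilon)\to^*(q,\varepsilon)\}.
\end{aligned}$$

**Lemma 3.1.** *For all $s,t\in V^*$ and $a,b\in V$:*

1. *$(s,t)\in R$ if and only if either $X(s)\cap Y(t)\neq\emptyset$, or $(s,t)=(xc,yc)$ for some $c\in V$ and $(x,y)\in R$.*
2. *$X(sa)=X(s)\,D_a\,B$ and $Y(tb)=B\,U_b\,Y(t)$.*

*Proof.* (1) The first alternative says that some run from $(i,s)$ to $(o,t)$ contains an empty stack. By (★), the second says that some such run contains none.

(2) Cut a run from $(i,sa)$ to $(q,\varepsilon)$ at the step that first empties the stack. Until then the bottom letter is $a$, so the run has the form

$$(i,sa)\to^*(p,a)\to(p',\varepsilon)\to^*(q,\varepsilon),$$

with no empty stack in the first part. Thus $p\in X(s)$ by (★), while $(p,p')\in D_a$ and $(p',q)\in B$. Conversely, these three memberships give such a run, again by (★). The equation for $Y$ is the same argument with time reversed: cut at the step that leaves the empty stack for the last time. ∎

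### 3.2 Runs Between Empty Stacks

To use these equations we need to compute $B$. Define

$$B_0=\emptyset,\qquad B_{k+1}=\Big(E\cup\bigcup_{a\in V}U_a\,B_k\,D_a\Big)^*.$$

**Lemma 3.2.** *$B=B_{n^2}$. In particular, $B$ is computable in time polynomial in $n$ and $|V|$.*

*Proof.* We show by induction that $(p,q)\in B_k$ exactly when some run from $(p,\varepsilon)$ to $(q,\varepsilon)$ has all stacks of height less than $k$. For $k=0$ there is no such run. For $k+1$, cut the run at every empty stack. Each piece is either an $E$-step, or a push of some $a$, followed by a run with no empty stack, followed by a pop of $a$. By (★), the possible middle parts are exactly the runs between empty stacks with heights less than $k$, with $a$ appended. This gives the formula for $B_{k+1}$.

Hence the $B_k$ increase and have union $B$. Each determines the next, so the sequence is constant from its first repetition. It can grow at most $n^2$ times. ∎

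### 3.3 The Column Automaton

Write $s$ above $t$ with their bottoms aligned, padding the shorter stack on the left with blanks. Let $s\otimes t$ be the resulting word of columns. We write a blank as $\varepsilon$, so that it vanishes when a row is read as a stack. For example,

$$abc\otimes dc=(a,\varepsilon)(b,d)(c,c).$$

Call such words *aligned*. They are exactly the words in which no column is entirely blank and no blank follows a letter in the same row. Every prefix of an aligned word is aligned.

The *column automaton* of $M$ is the following deterministic automaton.

- **States:** triples $(X,Y,m)$, where $X,Y\subseteq Q$ and $m$ is a truth value.
- **Initial state:** $X=\{i\}B$ and $Y=B\{o\}$, with $m$ true exactly when $(i,o)\in B$.
- **Accepting states:** those in which $m$ is true.
- **Transitions:** on the column $(a,b)$, go to

$$X'=X\,D_a\,B,\qquad Y'=B\,U_b\,Y,\qquad m'=(X'\cap Y'\neq\emptyset)\ \lor\ (a=b\ \land\ m),$$

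where a blank leaves the corresponding set unchanged.

**Theorem 3.3.** *The column automaton has $2\cdot4^n$ states, and it accepts $s\otimes t$ if and only if $(s,t)\in R$.*

*Proof.* We show by induction on the length of $s\otimes t$ that it leads to the state $(X(s),Y(t),m)$, with $m$ true exactly when $(s,t)\in R$. For the empty word this is the definition of the initial state.

Otherwise $s\otimes t=(x\otimes y)(a,b)$, where $s=xa$ and $t=yb$. Lemma 3.1(2) shows that the sets are updated correctly. If $a$ and $b$ are both letters, the update of $m$ is Lemma 3.1(1). If one is blank, then $a\ne b$ and one of $s,t$ is empty, so the second alternative is false both in the lemma and in the update. ∎

**Example.** Take $V=\{a\}$. Both programs in the introduction have machines with $Q=\{i,o\}$, $E=\{(i,o)\}$, and $B=E^*$.

For $\mathsf{pop}(a)^*\cdot\mathsf{push}(a)^*$, there is a pop loop at $i$ and a push loop at $o$. Both sets always equal $Q$, so the bit is always true.

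For $\mathsf{push}(a)^*\cdot\mathsf{pop}(a)^*$, the loops are exchanged. Both sets start as $Q$. The first input letter changes $X$ to $\{o\}$, the first output letter changes $Y$ to $\{i\}$, and later letters change nothing. The sets meet until the first column $(a,a)$, after which the clause $a=b\land m$ keeps the bit true. Both automata accept every aligned word, so the programs are equivalent.

### 3.4 Computational Complexity

**Theorem 3.4.** *For machines $M_1,M_2$ with at most $n$ states each, whether $R(M_1)=R(M_2)$ is decidable in space polynomial in $n$ and $|V|$.*

*Proof.* Run the two column automata side by side. Use two further bits to record which rows have contained a letter, and allow only columns that keep the word aligned. Accept when the bits $m_1$ and $m_2$ differ. By Theorem 3.3, this *difference automaton* accepts exactly the words $s\otimes t$ for which $(s,t)$ belongs to one relation but not the other.

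Its states occupy $4n+4$ bits, and by Lemma 3.2 its initial state and each transition can be computed in polynomial time. Guessing an accepted word one column at a time therefore takes nondeterministic polynomial space. Savitch's theorem [11], that nondeterministic and deterministic polynomial space coincide, finishes the proof. ∎

## 4 Decidability of Equivalence for Full StacKAT

### 4.1 From Programs to Machines

For headers $\alpha,\beta\in H$, let

$$[\![e]\!]_\alpha^\beta=\{(s,t)\mid(\langle\alpha,s\rangle,\langle\beta,t\rangle)\in[\![e]\!]\}.$$

As in [9], the header is stored in the control state.

**Lemma 4.1.** *Given $e,\alpha,\beta$, one can construct a machine with $O(|e|\,|H|)$ states that computes $[\![e]\!]_\alpha^\beta$, in time polynomial in $|e|$, $|H|$, and $|V|$.*

**Theorem 4.2 (Main theorem).** *Equivalence of StacKAT programs over a finite value domain is decidable in EXPSPACE. It is in PSPACE when the number of fields is bounded, and in particular for programs without fields.*

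*Proof.* We have $e_1\equiv e_2$ exactly when $[\![e_1]\!]_\alpha^\beta=[\![e_2]\!]_\alpha^\beta$ for all $\alpha,\beta$. Check these equalities in turn using Lemma 4.1 and Theorem 3.4, reusing space. The space needed is polynomial in the input size and in $|H|=|V|^{|F|}$. The latter is at most exponential in the input size, and polynomial when $|F|$ is bounded. ∎

### 4.2 Recovering the Canonical Traces

Jacobs et al. [9, §4.2] state their theorem in terms of particular languages $\overline{\mathsf{traces}}{}_\alpha^\beta(e)$, whose definition is recalled in the appendix. The decision procedure above does not need these languages, but they turn out to be our column words read backwards.

**Lemma 4.3.** *Up to the names of the letters, the reversal of $\overline{\mathsf{traces}}{}_\alpha^\beta(e)$ is $\{s\otimes t\mid(s,t)\in[\![e]\!]_\alpha^\beta\}$.*

**Corollary 4.4.** *The canonical trace languages are effectively regular, and $e_1\equiv e_2$ if and only if $\overline{\mathsf{traces}}{}_\alpha^\beta(e_1)=\overline{\mathsf{traces}}{}_\alpha^\beta(e_2)$ for all $\alpha,\beta$.*

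*Proof.* By Lemmas 4.1 and 4.3 and Theorem 3.3, the column automaton restricted to aligned words accepts the reversal of the canonical language. The equivalence follows from Lemma 4.3 because $s\otimes t$ determines $s$ and $t$. ∎

## 5 Counterexample Extraction

A *counterexample* to $e_1\equiv e_2$ is a pair of packets related by exactly one of the programs. Let $n$ bound the number of states in their machines from Lemma 4.1.

**Corollary 5.1.** *For each pair of headers, the column words of all counterexamples are accepted by a deterministic automaton with at most $16^{n+1}$ states. If $e_1\not\equiv e_2$, some counterexample has both stacks of height less than $16^{n+1}$, and one of least maximum height can be computed.*

*Proof.* The difference automaton has $2^{4n+4}=16^{n+1}$ states, with disallowed transitions left undefined. Breadth-first search finds a shortest accepted word if there is one. Its path repeats no state, and the length of $s\otimes t$ is $\max(|s|,|t|)$. Take the shortest word found over all pairs of headers. ∎

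For comparison, zipping an $n$-state automaton as in [9] gives a nondeterministic automaton with about $n^2$ states. The subset construction then gives a bound of $2^{O(n^2)}$, where Corollary 5.1 gives $2^{O(n)}$.

## 6 Related Work

**The Original Decision Procedure.** The theorem, its space bounds, and the regularity of the set of counterexamples are due to Jacobs et al. [9]. We keep their treatment of headers and their pairing of stack letters, and $B$ is the relation of $\varepsilon$-edges produced by their push-pop closure. Their automaton reads the stacks from the bottom and guesses where, and in which state, a run is lowest. Reading from the top allows this to be tested at every level, with the outcome kept in one bit. Lemmas 3.1 and 3.2 and the induction in Theorem 3.3 thereby replace the ten lemmas of their Section 3, along with the three canonicalizations, the eleven-rule zipping construction, and the two auxiliary semantics.

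**Pushdown Reachability.** Lemma 3.1(2) is Büchi's argument [3] for the regularity of reachable stack contents, and his automaton also tracks sets of states. Lemma 3.2 is a form of saturation, which goes back to Benois [1] and was applied to model checking by Bouajjani, Esparza, and Maler [2]. Carayol and Hague [4] survey both ideas. The matrix fixed point used for $B$ also appears in the work of Hopkins and Leiß [8]. We claim no novelty for these ingredients.

**Prefix Rewriting and Synchronous Relations.** The closest older result is due to Caucal [5]; see [4, §3.3] for a short account. It expresses the stack relation of a pushdown system as a finite union of relations $\{(xz,yz)\mid x\in L,\ y\in L',\ z\in V^*\}$, with $L$ and $L'$ regular. To decide equivalence along that route, one reduces action sequences, extracts this decomposition, converts it to a synchronous two-tape automaton [7], and compares the resulting nondeterministic automata. Kuske [10] obtains such automata from closure properties in a more general setting. Lemma 3.1(1) can be seen as a one-letter form of Caucal's decomposition. Our simplification is to prove it directly and use it as the transition rule of a deterministic automaton, which makes those intermediate constructions unnecessary.

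**Decidable Theories.** Decidability alone also follows from Rabin's tree theorem, since pushdown reachability is interpretable in the full tree (see the introduction of [10]). Dauchet and Tison [6] prove a related decidability theorem for ground rewriting. These results are much more general, and invoking them moves the work into their proofs.

## 7 Future Work

The column automaton uses only images, preimages, and an intersection test, so it may suit a symbolic representation of headers. We have not evaluated this. Another question is whether Lemma 3.1 can also shorten the completeness proof in [9].

## References

1. M. Benois. Parties rationnelles du groupe libre. *C. R. Acad. Sci. Paris, Série A* 269:1188–1190, 1969.
2. A. Bouajjani, J. Esparza, and O. Maler. Reachability analysis of pushdown automata: Application to model-checking. *CONCUR*, 135–150, 1997.
3. J. R. Büchi. Regular canonical systems. *Archiv für mathematische Logik und Grundlagenforschung* 6:91–111, 1964.
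4. A. Carayol and M. Hague. Saturation algorithms for model-checking pushdown systems. arXiv:1405.5593, 2014.
5. D. Caucal. On the regular structure of prefix rewriting. *Theoretical Computer Science* 106(1):61–86, 1992.
6. M. Dauchet and S. Tison. The theory of ground rewrite systems is decidable. *LICS*, 242–248, 1990.
7. C. Frougny and J. Sakarovitch. Synchronized rational relations of finite and infinite words. *Theoretical Computer Science* 108(1):45–82, 1993.
8. M. Hopkins and H. Leiß. Normal forms for elements of \*-continuous Kleene algebras representing the context-free languages. arXiv:2310.17295, 2023.
9. J. Jacobs, N. Foster, T. Kappé, D. Kozen, L. Saada, A. Silva, and J. Wagemaker. StacKAT: Infinite state network verification. *Proc. ACM Program. Lang.* 9(PLDI), Article 158, 2025. arXiv:2506.13383.
10. D. Kuske. The theory of reachability in trace-pushdown systems. arXiv:2507.15733, 2025.
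11. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2):177–192, 1970.
12. K. Thompson. Regular expression search algorithm. *Communications of the ACM* 11(6):419–422, 1968.

## A Proofs

Regard a program $e$ as a regular expression whose letters are its tests, assignments, pushes, and pops, and let $L(e)$ be its language. Composition distributes over arbitrary unions, so induction on $e$ gives

$$[\![e]\!]=\bigcup_{w\in L(e)}[\![w]\!]. \tag{A}$$

**Proof of Lemma 4.1.** Thompson's construction [12] gives, in polynomial time, an automaton for $L(e)$ with $\varepsilon$-edges, $O(|e|)$ states, one initial state $p_0$, and one final state $p_1$. Let $Q$ consist of the pairs of an automaton state and a header, with $i=(p_0,\alpha)$ and $o=(p_1,\beta)$. For each edge from $p$ to $q$ and each header $h$:

- if the label is $\varepsilon$ or a test that $h$ satisfies, put $((p,h),(q,h))$ in $E$;
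- if it is $f\leftarrow v$, put $((p,h),(q,h[f\mapsto v]))$ in $E$;
- if it is $\mathsf{push}(a)$ or $\mathsf{pop}(a)$, put $((p,h),(q,h))$ in $U_a$ or $D_a$, respectively.

Then $((p,h),s)\to((q,h'),s')$ exactly when some edge from $p$ to $q$ has a label relating $\langle h,s\rangle$ to $\langle h',s'\rangle$. Hence $(i,s)\to^*(o,t)$ exactly when some $w\in L(e)$ relates $\langle\alpha,s\rangle$ to $\langle\beta,t\rangle$. Apply (A). ∎

**Proof of Lemma 4.3.** We first give the definitions of [9] in our notation. Take the words of $L(e)$ whose tests and assignments, executed in order, lead from $\alpha$ to $\beta$. Erasing those tests and assignments gives the *trace language* $T$. Let $T'$ be the closure of $T$ under deleting factors $\mathsf{push}(a)\mathsf{pop}(a)$. For stacks $x=x_1\cdots x_k$ and $y=y_1\cdots y_l$, put

$$w_{x,y}=\mathsf{pop}(x_1)\cdots\mathsf{pop}(x_k)\,\mathsf{push}(y_l)\cdots\mathsf{push}(y_1).$$

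Identify the letter $(\mathsf{pop}(a),\mathsf{push}(b))$ of [9] with the column $(a,b)$, and the padding symbol $\mathsf{done}$ with our blank. The operation $\mathsf{zip}$ sends $w_{x,y}$ to the reversal of $x\otimes y$ and discards words of any other form. The canonical language is

$$\overline{\mathsf{traces}}{}_\alpha^\beta(e)=\{(a,a)\mid a\in V\}^*\cdot\mathsf{zip}(T').$$

Since $(x\otimes y)(z\otimes z)=xz\otimes yz$, its reversal is $\{xz\otimes yz\mid w_{x,y}\in T',\ z\in V^*\}$. It remains to show that these pairs $(xz,yz)$ make up $[\![e]\!]_\alpha^\beta$.

Header actions and stack actions affect separate components. By (A), $[\![e]\!]_\alpha^\beta$ is therefore the union of the stack relations of the words in $T$. Deleting $\mathsf{push}(a)\mathsf{pop}(a)$ shortens a word and preserves its relation, so the same union is obtained from the words of $T'$ that admit no deletion. Such a word either contains $\mathsf{push}(a)\mathsf{pop}(b)$ with $a\neq b$ and denotes the empty relation, or is some $w_{x,y}$ and denotes $\{(xz,yz)\mid z\in V^*\}$. Since no $w_{x,y}$ admits a deletion, the union is as claimed. ∎
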